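# Efficient Unbiased Sparsification by Packing and Leveling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barnes et al. proved that one sampling rule minimizes every convex permutation-invariant divergence over the nonnegative $m$-sparse random vectors with a given positive mean. They also proved that under strict convexity there are no other minimizers. We give a short elementary proof of both assertions. We swap the positive entries of a competitor into the first $m$ positions, apply Jensen's inequality, and level the resulting mean two coordinates at a time. No derivatives, multipliers, smoothing or majorization theory are used. The competitor may have negative entries, so the same argument proves the conjecture of Barnes et al. that nonnegativity is unnecessary. We also derive their theorem on additively separable divergences from one tangent-line inequality.

## I. Introduction

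Let $p\in\mathbb R^n$ have positive entries, and let $1\le m<n$. We wish to replace $p$ by a random vector $Q$ that has mean $p$ and never has more than $m$ nonzero entries. Which such $Q$ is closest to $p$ on average?

Barnes et al. [1] named this problem *efficient unbiased sparsification*. Their main theorem says that the answer is the same for every convex permutation-invariant divergence: keep the large entries, and round each small entry at random to zero or to a common level. Several lines of work bear on this theorem and on the proof given here.

1. For *squared Euclidean distance*, the optimality of this rule goes back to Fearnhead and Clifford [2]; see also [3, Proposition 5.2]. The quadratic problem for matrices of bounded rank is solved by duality in [4], [5].

2. For *general permutation-invariant divergences*, the only proof we know in the literature is that of [1]. It reduces to a nonconvex program with variables for each possible support, shows that suitable critical points are global minima, and constructs Lagrange multipliers. A mollification argument then removes smoothness, and a further variational argument gives uniqueness.

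3. In the *convexification of permutation-invariant sets*, Kim, Tawarmalani and Richard [6, Theorems 2.1 and 3.1] determine the convex hull of the sparse vectors in the unit ball of a symmetric norm. This is the work closest to ours in method. It contains the vector $v$ of (2) below, and the idea of permuting vectors into a common region before averaging them. They sort the entries, which leads to inequalities between partial sums and to Rado's theorem on majorization.

4. *Water-filling* is known to minimize every symmetric convex function among vectors with a given sum and given coordinatewise lower bounds; see, for example, the rising water lemma in [7]. Our Lemma 2 is a variant of this fact. We prove it directly, using the classical two-coordinate transfers of Muirhead and Dalton [8, Chapter 1].

The simplification in this paper comes from rearranging *less* than sorting does. A positive entry that already lies in one of the first $m$ positions is left where it is. Unbiasedness then gives bounds on individual coordinates rather than on partial sums. These bounds make the choice of transfers immediate, and they also settle the equality case.

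### A. Sampling with Specified Marginals

Suppose $r\in(0,1]^n$ and $\sum_i r_i\le m$. Systematic sampling [9] produces a random set of at most $m$ indices that contains each $i$ with probability $r_i$. Starting from $0$, lay half-open intervals of lengths $r_1,\dots,r_n$ end to end, and select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. If $\sum_i r_i=m$, exactly $m$ indices are selected.

Label the coordinates so that $p_1\ge\dots\ge p_n>0$. Our terminology is that of [1].

**Definition I.1.** An index $i$ is *$m$-heavy* if $\sum_{j>i}p_j\le(m-i)p_i$, and *$m$-light* otherwise.

No index $i\ge m$ is heavy. If $i>1$ is heavy then so is $i-1$, because $\sum_{j\ge i}p_j\le(m-i+1)p_i\le(m-i+1)p_{i-1}$. The heavy indices are therefore $1,\dots,h$ for some $0\le h<m$. Put

$$\ell=\frac1{m-h}\sum_{j>h}p_j .$$

The heaviness of $h$ (when $h\ge1$) and the lightness of $h+1$ give

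$$p_i\ge\ell\quad(i\le h),\qquad p_i<\ell\quad(i>h).\tag{1}$$

Thus the numbers $p_i/\ell$ for $i>h$ lie in $(0,1)$ and add up to $m-h$, so they can be used as marginals.

### B. Efficient Unbiased Sparsification

Since $p$ is fixed, we write $D(q)=\operatorname{Div}(q,p)$ for the divergence. It is a real function on a convex set $X$ with $\mathbb R^n_{\ge0}\subseteq X\subseteq\mathbb R^n$. We take $X$ and $D$ to be Borel, which is automatic for convex $D$ when $X$ is $\mathbb R^n_{\ge0}$ or $\mathbb R^n$.

**Definition I.2.** An *unbiased $m$-sparsification* of $p$ is a random vector $Q\in X$ with at most $m$ nonzero entries and $\mathbf E[Q]=p$. It is *efficient* if no other one has a smaller value of $\mathbf E[D(Q)]$.

**Definition I.3.** The divergence is

1. *(strictly) convex* if $D$ is (strictly) convex;
2. *additively separable* if $D(q)=\sum_i f_i(q_i)$;
3. *permutation-invariant* if $D(q)=F(q)+\alpha\cdot q$, where $\alpha\in\mathbb R^n$ and both $X$ and $F$ are invariant under permutations of the coordinates.

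Strict convexity has its ordinary meaning here, which is implied by the positive definite Hessian required in [1].

> **Algorithm US-PI** [1]. Draw a set $I$ of $m-h$ light indices, in any way such that $\Pr(i\in I)=p_i/\ell$ for all $i>h$. Output $Q_i=p_i$ for $i\le h$, $Q_i=\ell$ for $i\in I$, and $Q_i=0$ elsewhere.

The one outside result we need is Jensen's inequality [10, Theorem 10.2.6]. If $F$ is convex on $X$ and $R\in X$ is an integrable random vector, then $\mathbf E[R]\in X$ and $F(\mathbf E[R])\le\mathbf E[F(R)]\le\infty$. Continuity of $F$ on the boundary is not required. For strictly convex $F$, equality forces $R=\mathbf E[R]$ almost surely, as one sees by applying the inequality to $(R+\mathbf E[R])/2$.

## II. Permutation-Invariant Divergences

Every output of US-PI is a rearrangement of the single vector

$$v=(p_1,\dots,p_h,\underbrace{\ell,\dots,\ell}_{m-h},\underbrace{0,\dots,0}_{n-m}),\tag{2}$$

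whose entries have the same sum as those of $p$. The term $\alpha\cdot Q$ has the same expectation for all unbiased $Q$. Our task is therefore to show that $\mathbf E[F(Q)]\ge F(v)$ and to determine when equality holds.

We first rearrange $Q$, which does not change $F(Q)$. We then pass to the mean and move the mean to $v$. Neither of these steps increases the cost.

### A. Packing

**Lemma 1 (Packing).** *The entries of any $q\in\mathbb R^n$ with at most $m$ positive entries can be permuted to give a vector $q^*$ with*

$$q^*_i\ge q_i\quad(i\le m),\qquad q^*_i\le0\quad(i>m).$$

*The permutation depends only on which entries of $q$ are positive.*

*Proof.* See Appendix A-A. ∎

### B. Leveling

**Lemma 2 (Leveling).** *Let $X$ and $F\colon X\to\mathbb R$ be convex and invariant under permutations. Suppose $w\in X$ satisfies*

$$\sum_i w_i=\sum_i v_i,\qquad w_i\ge v_i\quad(i\le h),\qquad w_i\le v_i\quad(i>m).\tag{3}$$

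*Then $F(w)\ge F(v)$. The inequality is strict if $F$ is strictly convex and $w\ne v$.*

*Proof.* See Appendix A-B. ∎

For an illustration, take $p=(10,4,2)$ and $m=2$, so that $v=(10,6,0)$. Let $Q$ be uniform on $(15,6,0)$, $(15,0,3)$ and $(0,6,3)$. Packing turns these into $(15,6,0)$, $(15,3,0)$ and $(3,6,0)$, with mean $(11,5,0)$. Moving one unit from the first coordinate to the second gives $v$.

### C. Optimality of Preservative Sparsifications

**Definition II.1.** An unbiased $m$-sparsification $Q$ is *preservative* if, almost surely, $Q_i=p_i$ for all $i\le h$ and the remaining entries consist of $m-h$ copies of $\ell$ and $n-m$ zeros.

For such a $Q$, unbiasedness says that $\Pr(Q_i=\ell)=p_i/\ell$ for $i>h$. So the preservative sparsifications are exactly the outputs of US-PI, and they exist by Section I-A.

**Theorem 1.** *For a convex permutation-invariant divergence, every preservative unbiased $m$-sparsification of $p$ is efficient. Under strict convexity, every efficient one is preservative.*

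*Proof.* See Appendix A-C. ∎

The case $X=\mathbb R^n_{\ge0}$ is [1, Theorem 1]. Larger domains, such as $X=\mathbb R^n$, admit competitors with negative entries. This gives the extension conjectured in [1, Section IV], of which we know no earlier proof.

## III. Additively Separable Divergences

The second theorem of [1] also has a direct proof, independent of Section II. A tangent line in each coordinate replaces both the coordinate concentration lemma and the Karush–Kuhn–Tucker analysis of [1]. This is a weak duality argument, as are the quadratic lower bounds in [4], [5].

As in [1], let $X=\mathbb R^n$ and $D(q)=\sum_i f_i(q_i)$ with $f_i''>0$, and put

$$g_i(x)=xf_i'(x)-f_i(x)+f_i(0)\qquad(x\ge0).$$

Then $g_i(0)=0$, and $g_i'(x)=xf_i''(x)>0$ for $x>0$. Since $g_i$ may be bounded, we set $g_i^{-1}(\lambda)=\infty$ for $\lambda\ge\sup g_i$. Each quantity

$$s_i=\min\bigl(1,\;p_i/g_i^{-1}(\lambda)\bigr)$$

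is continuous and nonincreasing in $\lambda>0$, equals $1$ for small $\lambda$, and tends to $0$ as $\lambda\to\infty$. We may therefore fix $\lambda>0$ with $\sum_i s_i=m$. If all the $s_i$ are positive, then some $s_i$ lies in $(0,1)$ and is strictly decreasing at $\lambda$, so $\lambda$ is unique.

> **Algorithm US-AS** [1]. Provided all the $s_i$ are positive, draw a set $I$ of $m$ indices, in any way such that $\Pr(i\in I)=s_i$ for all $i$. Output $Q_i=p_i/s_i$ for $i\in I$, and $Q_i=0$ elsewhere.

**Theorem 2** ([1, Theorem 2]). *For $D$ as above, an unbiased $m$-sparsification of $p$ is efficient if and only if it is an output of US-AS.*

*Proof.* See Appendix B. ∎

The proviso in the algorithm says that every $g_i^{-1}(\lambda)$ is finite. It is implicit in [1], and it can fail. For $p=(1,1)$, $m=1$, $f_1(x)=x^2$ and $f_2(x)=\sqrt{1+x^2}$, we get $\lambda=1$ and $s=(1,0)$. In such cases the algorithm has no output, and our proof shows that no efficient sparsification exists.

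## IV. Generalizations and Open Questions

The proof of Theorem 1 uses sparsity only through Lemma 1. Both conclusions therefore hold among all unbiased $Q\in X$ with at most $m$ *positive* entries, however many negative entries they have.

A bound on the *expected* number of nonzero entries would not suffice. Take $p=(1,1)$, $m=1$ and $F(q)=\max(q_1,q_2)$, so that $F(v)=2$. If $Q$ is uniform on $(0,0)$ and $(2,2)$, it is unbiased and has one nonzero entry on average, yet $\mathbf E[F(Q)]=1$.

We do not address two other questions raised in [1]. One is the separable problem under the additional constraint $\sum_iQ_i=\sum_ip_i$. The other concerns divergences with neither symmetry nor separability, such as the squared Mahalanobis distance.

## Appendix A. Proofs

### A. Proof of Lemma 1

If some position beyond $m$ holds a positive entry, then one of the first $m$ positions holds a nonpositive entry. Swap the first entry of each kind. This raises one of the first $m$ coordinates and leaves one fewer positive entry beyond position $m$. Repeat until none is left there. ∎

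### B. Proof of Lemma 2

Suppose $w\ne v$. The sums agree, so there are indices $i$ and $j$ with $w_i>v_i$ and $w_j<v_j$. By (3), $i\le m$ and $j>h$. Hence, by (1) and (2),

$$w_i>v_i\ge\ell\ge v_j>w_j .$$

Form $w'$ from $w$ by moving the amount $\delta=\min(w_i-v_i,\;v_j-w_j)$ from coordinate $i$ to coordinate $j$. Since $0<\delta<w_i-w_j$, the point $w'$ lies strictly inside the segment from $w$ to the vector obtained by swapping $w_i$ and $w_j$. The function $F$ has the same value at both ends of this segment. So $w'\in X$ and $F(w')\le F(w)$, with strict inequality if $F$ is strictly convex.

No coordinate has moved past its value in $v$, so $w'$ still satisfies (3). It also agrees with $v$ in at least one more coordinate than $w$ does. After at most $n$ such steps we reach $v$. ∎

### C. Proof of Theorem 1

Let $Q$ be any unbiased $m$-sparsification, and let $Q^*$ be its packing from Lemma 1. It is measurable and has the same norm as $Q$, so $w=\mathbf E[Q^*]$ exists. Then $\sum_i w_i=\sum_i p_i=\sum_i v_i$, and Lemma 1 gives $w_i\ge p_i=v_i$ for $i\le h$ and $w_i\le0=v_i$ for $i>m$. Thus (3) holds. By symmetry, Jensen's inequality and Lemma 2,

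$$\mathbf E[F(Q)]=\mathbf E[F(Q^*)]\ge F(w)\ge F(v).\tag{4}$$

A preservative sparsification has $F(Q)=F(v)$ almost surely, so it is efficient.

Now let $F$ be strictly convex and let $Q$ be efficient. Both inequalities in (4) are then equalities, so $Q^*=w=v$ almost surely. For $i\le h$ we get $Q_i\le Q_i^*=p_i=\mathbf E[Q_i]$, which forces $Q_i=p_i$ almost surely. Since $Q$ is a rearrangement of $v$, its remaining entries are $m-h$ copies of $\ell$ and $n-m$ zeros. So $Q$ is preservative. ∎

## Appendix B. Additively Separable Divergences

We prove Theorem 2. Let $Q$ be any unbiased $m$-sparsification and put $t_i=\Pr(Q_i\ne0)$, so that $t_i>0$ and $\sum_i t_i\le m$.

Given $r\in(0,1]^n$ with $\sum_i r_i\le m$, put $q_i=p_i/r_i$. Draw any random set of at most $m$ indices with marginals $r$, and let $P_i$ equal $q_i$ on this set and $0$ elsewhere. Then $P$ is an unbiased $m$-sparsification. For all real $x$,

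$$f_i(x)\ge f_i(0)+f_i'(q_i)\,x-g_i(q_i)\,\mathbf 1_{\{x\ne0\}},$$

with equality exactly when $x\in\{0,q_i\}$. Indeed, for $x\neq0$ the right side is the tangent line to $f_i$ at $q_i$. Apply this to $Q_i$, and with equality to $P_i$. Taking expectations and summing over $i$ gives

$$\mathbf E[D(Q)]-\mathbf E[D(P)]\ \ge\ \sum_i\bigl(g_i(q_i)-\lambda\bigr)(r_i-t_i)+\lambda\sum_i(r_i-t_i),\tag{5}$$

with equality only if $Q_i\in\{0,q_i\}$ almost surely for every $i$.

*Suppose all the $s_i$ are positive.* Take $r=s$, so that $P$ is an arbitrary output of US-AS. If $s_i<1$ then $g_i(q_i)=\lambda$. If $s_i=1$ then $g_i(q_i)\ge\lambda$ and $r_i\ge t_i$. Also $\sum_i r_i=m\ge\sum_i t_i$. The right side of (5) is therefore nonnegative, so $P$ is efficient.

If $Q$ is efficient too, equality holds in (5). Then $Q_i\in\{0,q_i\}$ almost surely, and unbiasedness gives $t_i=s_i$. The number of nonzero entries of $Q$ is at most $m$ and has mean $m$, so it equals $m$ almost surely. Hence $Q$ is an output of US-AS.

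*Suppose some $s_k$ is zero.* Take $r=(s+t)/2$, so that $\sum_i t_i\le\sum_i r_i\le m$. If $t_i<s_i$, then $t_i<r_i<s_i$ and $g_i(q_i)>\lambda$. If $t_i>s_i$, then $t_i>r_i>s_i$ and $g_i(q_i)<\lambda$. If $t_i=s_i$, then $r_i=t_i$. Every term of the first sum in (5) is thus nonnegative, and the $k$th is positive. So $P$ is strictly better than $Q$, and no sparsification is efficient. ∎
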